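# The Capacity of Riemann Curvature Regularization for Class Probability Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what can be learned by penalizing the intrinsic curvature of the graph of a class probability estimator. Such a penalty bounds no second derivative, and it vanishes on every ridge function. We prove nevertheless that Lipschitz functions of $N$ variables whose graphs have bounded total curvature have interior metric entropy $\varepsilon^{-N/2}$, up to logarithms. This is the entropy of twice differentiable functions. For two classes and $m$ samples, the minimax squared error is therefore $m^{-4/(N+4)}$ up to logarithms, while no linear smoother improves on $m^{-2/(N+2)}$. The main tool is a quantitative form of the classical theorem that flat hypersurfaces are developable. With $N+2$ or more classes the gain disappears: exactly flat graphs are as hard to learn as arbitrary Lipschitz maps.

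## 1. Introduction

A regularizer should leave a hypothesis class that is rich enough to contain the truth and small enough to be learned. For functional norms this tradeoff is well understood. In $N$ dimensions, a Lipschitz bound gives metric entropy $\varepsilon^{-N}$ and squared error $m^{-2/(N+2)}$ from $m$ samples. A bound on second derivatives improves these to $\varepsilon^{-N/2}$ and $m^{-4/(N+4)}$ (Kolmogorov & Tikhomirov, 1959; Stone, 1982). The price is that every sharp bend is excluded.

Bai et al. (2015) proposed to regularize a class probability estimator through the geometry of its graph. They singled out the $L^2$ norm of the Riemann curvature tensor as the ideal penalty, and replaced it by the volume for computational reasons. They also argued that Sobolev norms shrink the hypothesis space more than flatness requires. They left the learning theory of the approach largely open.

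At first sight the curvature penalty looks too weak to help. It sees only products of pairs of principal curvatures, so one principal curvature can be arbitrarily large, in a direction that changes from point to point. The constraint is not convex, and smoothing does not preserve it. The usual linear approximation arguments do not apply.

We show that for two classes the penalty is worth a full second derivative. A graph with little curvature can bend sharply only along nearly straight creases, and such creases take few bits to describe. With many classes, the extra dimensions allow a flat graph to form isolated bumps, and the penalty gains nothing.

The main results are:

- A stability inequality for developable graphs, whose constant involves no second derivative of the function (Theorem 1).
- The capacity and minimax rate of the binary curvature class in every dimension, up to logarithms, with a polynomial gap to all linear smoothers (Theorems 2, 4 and 5).
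- A construction showing that the penalty gains nothing when there are at least $N+2$ classes (Theorems 3 and 4).

## 2. Method Overview

Let $N\ge2$ and $\mathcal X=[0,1]^N$. The training set $\mathcal T_m=\{(\boldsymbol x_i,y_i)\}_{i=1}^m$ is i.i.d., with labels in $\{1,\dots,L\}$ and class probability $\boldsymbol\eta:\mathcal X\to\Delta^{L-1}$. As in Bai et al. (2015), the data stay away from the boundary. We take $\boldsymbol x_i$ uniform on $\mathcal X_0=[\frac13,\frac23]^N$, and write $\|\cdot\|$ for the $L^2$ norm of this distribution.

The entropy $H(\varepsilon,\mathcal F)$ is the logarithm of the least number of $\|\cdot\|$-balls of radius $\varepsilon$ that cover $\mathcal F$. By covering and rescaling, our upper bounds extend to any bounded density supported in the interior of $\mathcal X$.

### 2.1. Variational formulation

For smooth $\boldsymbol f:\mathcal X\to\Delta^{L-1}$, give $\mathrm{gr}(\boldsymbol f)\subset\mathbb R^{N+L}$ the induced metric, and set
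$$
\mathcal P_R(\boldsymbol f)=\int_{\mathrm{gr}(\boldsymbol f)}|\mathrm{Riem}|^2\,\mathrm{dvol},\qquad 
\mathcal F_L(\Lambda,K)=\{\boldsymbol f:\ \mathrm{Lip}(\boldsymbol f)\le\Lambda,\ \mathcal P_R(\boldsymbol f)\le K\}.
$$
Some first order bound is needed, because rapidly oscillating ridge functions have flat graphs and are not totally bounded. Throughout, $\Lambda>0$, and $c,C$ denote positive constants that depend only on $N,L,\Lambda,K$.

For $L=2$, write $\boldsymbol f=(u,1-u)$. The Gauss equation gives
$$R_{ijkl}=\frac{2(u_{ik}u_{jl}-u_{il}u_{jk})}{1+2|\nabla u|^2}.$$
Under the Lipschitz bound, $|\mathrm{Riem}|$ is therefore comparable to
$$\kappa(u)=\sum_{i,j,k,l}|u_{ik}u_{jl}-u_{il}u_{jk}|.$$
We need only the $L^1$ norm of this quantity. Define
$$\mathcal U(\Lambda,K)=\Big\{u\in C^\infty(\mathcal X):\ |u|\le1,\ |\nabla u|\le\Lambda,\ \int_{\mathcal X}\kappa(u)\le K\Big\}.$$
By Cauchy–Schwarz, $\boldsymbol f\in\mathcal F_2(\Lambda,K)$ implies $u\in\mathcal U(\Lambda,C\sqrt K)$.

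### 2.2. Pleats and geometric foundation

Write $\boldsymbol x=(x,z)\in\mathbb R\times\mathbb R^{N-1}$. For a cube $Q\subset\mathbb R^{N-1}$, let $aQ$ denote its concentric dilate. We call
$$v(x,z)=s_0x+\sum_{i=1}^n(s_i-s_{i-1})\,(x-X_i(z))_+ \tag{1}$$
*pleated over $Q$* if the $X_i$ are affine and $0<X_1<\dots<X_n<1$ on $100Q$. Its graph is a flat sheet folded along straight creases that do not cross. The number of creases is unrestricted. Put $I=[\frac14,\frac34]$.

**Theorem 1 (Stability of developability).** *There are constants $A,C$, depending only on $N$, with the following property. Let $Q$ have side $\rho$, and let $u$ be smooth on $[0,1]\times AQ$ with $|\nabla u|\le\Lambda$. Then there is a function $v$, pleated over $Q$, with $|v_x|\le2\Lambda$ and*
$$\int_Q\ \min_{\mu\in\mathbb R}\int_I|u_x-v_x-\mu|^2\,dx\ dz\ \le\ C\rho^2\int_{[0,1]\times AQ}\big(\kappa(u)+\Lambda^2\big).$$

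This has the form of a Poincaré inequality for $u_x$, with the $2\times2$ minors of the Hessian in place of its squared norm.

The proof is given in Appendix A. It follows the level curves of $u_x$ in two-dimensional strips. By the coarea formula, the curvature bounds the total rotation of the tangent plane along these curves. Curves that turn back enclose little energy, and curves that cross the strip can be straightened into creases.

### 2.3. More on related work

The ruled structure of flat hypersurfaces is classical (Hartman & Nirenberg, 1959; Pogorelov, 1973). It has been extended to low regularity by Pakzad (2004), Korobkov (2007), De Lellis & Pakzad (2020) and Li et al. (2021). These developability theorems assume that the curvature vanishes in a suitable sense. An entropy bound needs an estimate for nonzero curvature that is uniform in the higher derivatives.

The closest quantitative work is in anisotropic approximation. Mirebeau & Cohen (2010) proposed integrals of powers of $|\det D^2u|$ as measures of smoothness, motivated by error bounds for adapted triangulations. Those bounds are asymptotic. They apply beyond a resolution that depends on the function, so they do not bound the entropy of a class. Total absolute Gauss curvature has also been used to denoise surfaces (Elsey & Esedoḡlu, 2009).

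For convex Lipschitz functions, the entropy $\varepsilon^{-N/2}$ is due to Bronshtein (1976). For $\mathcal U(\Lambda,K)$, we know of no earlier bound below the Lipschitz bound $\varepsilon^{-N}$, even when $N=2$.

Three ingredients have antecedents. Lemma 7 can be viewed as a non-monotone analogue of the comparison between Wasserstein and Zolotarev distances in Rio (2009). The construction for Theorem 3 uses circles to absorb a metric defect, in the spirit of Nash (1954). Theorem 5 uses the observation of Donoho et al. (1990) that linear risk depends only on second moments.

## 3. Capacity and Convergence Rates

### 3.1. The binary case

**Theorem 2.** *For $K>0$ and all small $\varepsilon$, both $\mathcal F=\mathcal F_2(\Lambda,K)$ and $\mathcal F=\mathcal U(\Lambda,K)$ satisfy*
$$c\,\varepsilon^{-N/2}\le H(\varepsilon,\mathcal F)\le C\,\varepsilon^{-N/2}\log^{3N/2+2}(1/\varepsilon).$$

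The proof is given in Appendix B. It shows that details of width $h\le\sqrt\varepsilon$ can be represented, to accuracy $\varepsilon$, on slabs of thickness $h$ over cubes of side about $\varepsilon/h$. There are about $h^{N-2}\varepsilon^{1-N}\le\varepsilon^{-N/2}$ such slabs.

### 3.2. The multiclass case

With more classes, the Gauss equation is a sum over several normal directions, and its terms can cancel.

**Theorem 3.** *If $L\ge N+2$, then for every $K\ge0$ and all small $\varepsilon$,*
$$c\,\varepsilon^{-N}\le H(\varepsilon,\mathcal F_L(\Lambda,K))\le C\,\varepsilon^{-N}.$$

The explicit construction is in Appendix C.

### 3.3. Estimator summary

Choose a smallest $\varepsilon$-net inside $\mathcal F_L(\Lambda,K)$. Let $\hat{\boldsymbol f}$ minimize over this net the quadratic loss against the one-hot labels, and predict the class with the largest estimated probability. With a suitable $\varepsilon$, this estimator attains the upper bounds below. Write
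$$\mathcal R_m=\inf_{\hat{\boldsymbol f}}\ \sup_{\boldsymbol\eta\in\mathcal F_L(\Lambda,K)}\mathbb E\|\hat{\boldsymbol f}-\boldsymbol\eta\|^2,$$
where the infimum is over all estimators.

**Theorem 4.** *The following hold for all large $m$.*

*(a) If $L=2$ and $K>0$, then*
$$c\,m^{-4/(N+4)}\le\mathcal R_m\le C\,m^{-4/(N+4)}\log^6m .$$
*The minimax excess classification risk lies between $c\,m^{-2/(N+4)}$ and $C\,m^{-2/(N+4)}\log^3m$.*

*(b) If $L\ge N+2$ and $K\ge0$, then $c\,m^{-2/(N+2)}\le\mathcal R_m\le C\,m^{-2/(N+2)}$.*

The proof is given in Appendix D.

## 4. Comparisons

**Functional norms.** A *linear smoother* for $L=2$ has the form
$$\hat u(\boldsymbol x)=w_0(\boldsymbol x)+\sum_{i=1}^mw_i(\boldsymbol x)\mathbf 1_{y_i=1},$$
where the weights may depend on all the training inputs. This includes quadratic loss with any RKHS or graph Laplacian penalty whose parameters do not depend on the labels.

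**Theorem 5.** *Every linear smoother satisfies*
$$\sup_{\boldsymbol\eta\in\mathcal F_2(\Lambda,0)}\mathbb E\|\hat u-\eta^1\|^2\ge c\,m^{-2/(N+2)}.$$

This is also proved in Appendix D.

**Volume.** For any $V>1$, the maps with graph volume at most $V$ include all smooth maps with a small enough Lipschitz constant. A volume bound therefore cannot improve the Lipschitz exponents.

**One class at a time.** If we bound the curvature of the graph of each component $f^\ell$ separately, Theorem 2 applies to each component. This restores the faster rate for every fixed $L$.

Table 1 summarizes the comparison.

*Table 1. Orders under a Lipschitz bound, ignoring logarithms.*

| Additional constraint | Entropy | Squared error |
|---|---|---|
| Graph volume | $\varepsilon^{-N}$ | $m^{-2/(N+2)}$ |
| Curvature, $L=2$ | $\varepsilon^{-N/2}$ | $m^{-4/(N+4)}$ |
| Curvature, $L=2$, linear smoothers only | $\varepsilon^{-N/2}$ | at least $m^{-2/(N+2)}$ |
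| Curvature of the joint graph, $L\ge N+2$ | $\varepsilon^{-N}$ | $m^{-2/(N+2)}$ |
| Curvature of each component, any $L$ | $\varepsilon^{-N/2}$ | $m^{-4/(N+4)}$ |

## 5. Discussion

The volume penalty treats the graph as a soap film. The curvature penalty treats it as paper, which folds freely along lines but resists isolated dents. Theorem 1 measures this resistance.

The class $\mathcal U(\Lambda,K)$ brings together models that are usually analyzed separately. Among smooth functions with $|u|\le1$ and $|\nabla u|\le\Lambda$, it contains every ridge function. For suitable $K$, it contains those in any given ball of $H^2$.

It also covers one-sided curvature bounds. If $\lambda_i$ are the eigenvalues of the Hessian, then
$$\sum_{i\ne j}\lambda_i\lambda_j=\sum_{i,j}\partial_i\partial_j(u_iu_j)-\Delta|\nabla u|^2 .$$
The integral of the right side against a fixed cutoff function is $O(\Lambda^2)$. So if the products $\lambda_i\lambda_j$, $i\neq j$, are all bounded below by a fixed constant, or all bounded above, then $\int\kappa(u)$ is bounded on interior cubes. Theorem 2 thus recovers Bronshtein's exponent for convex functions in the interior, and extends it to Lipschitz graphs of nonpositive sectional curvature.

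## 6. Conclusion

For two classes, the curvature penalty proposed by Bai et al. (2015) gives the rate of second order smoothness on a class that lies in no second order Sobolev ball. With $N+2$ or more classes, the curvature of the joint graph gives no improvement, while the curvatures of the components still do.

Our estimator is not computationally efficient. We have also not determined the exact logarithmic factors, or the capacity for $3\le L\le N+1$.

## A. Proof of Theorem 1

In this appendix, constants depend only on $N$.

### A.1. A discrete inequality

**Lemma 6.** *Let $\delta,h>0$ and $B\ge0$. Suppose that real sequences indexed by $j\le i\le k$ satisfy*
$$|s_i-s_{i-1}|\le\delta,\qquad h/4\le h_i\le2h,\qquad \sum|h_i-h_{i-1}|\le h,$$
$$e_i-e_{i-1}=-(s_i-s_{i-1})h_i+r_i\qquad(j<i\le k).\tag{2}$$
*Put $r=\sum_{j<i\le k}|r_i|$. Then*
$$|s_k-s_j|^2\le C\Big(\frac\delta h\sum_{i=j}^k(|e_i|-B)_++\frac{(B+r)^2}{h^2}+\delta^2\Big).$$

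*Proof.* Let $d_i=\sum_{j<l\le i}(s_l-s_{l-1})h_l$ and $M=\max|d_i|$. Summation by parts gives
$$|s_k-s_j|=\Big|\sum_{j<i\le k}\frac{d_i-d_{i-1}}{h_i}\Big|\le\frac{20M}h.$$
We may thus assume $M>16(B+r+\delta h)$.

The sequence $d_i$ travels from $0$ to $\pm M$ in steps of size at most $2\delta h$. One of the two outer quarters of this interval is at distance at least $M/4$ from $e_j$. That quarter contains at least $M/(16\delta h)$ terms. Since $|e_i-(e_j-d_i)|\le r$, each of them has $|e_i|-B\ge M/8$. Hence $M^2\le128\,\delta h\sum(|e_i|-B)_+$. ∎

The recursion (2) arises as follows. Given Lipschitz functions $F,G$, points $a_i,b_i$ and numbers $s_i$, it holds with
$$
\begin{gathered}
h_i=a_i-b_i,\qquad e_i=F(a_i)-G(b_i)-s_ih_i,\\
r_i=\int_{a_{i-1}}^{a_i}(F'-s_{i-1})-\int_{b_{i-1}}^{b_i}(G'-s_{i-1}).
\end{gathered}\tag{3}
$$

### A.2. Comparing two functions of one variable

Fix $\delta>0$ and $p_*\in\mathbb R$. Call the numbers in $p_*+\delta\mathbb Z$ *levels*, and the midpoints between consecutive levels *values*.

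A *profile* is a pair $(F,f)$ on $[0,1]$. Here $F$ is Lipschitz, and $f$ is a step function into the set of values, with finitely many jumps, each of size $\pm\delta$. A jump at $a$ crosses exactly one level $p$. Its *tangent* is $T(x)=F(a)+p(x-a)$.

Given profiles $(F,f)$ and $(G,g)$, mark the jumps of $f$ in order on the top of a rectangle, and those of $g$ in order on the bottom. A *diagram* is a family of disjoint simple arcs in the rectangle, meeting its boundary only at their ends, such that every jump is an end of one arc. Three kinds of arcs are allowed:

- A *cap* joins two jumps of the same profile with the same level.
- A *through arc* joins a jump of $f$ to a jump of $g$ with the same level and sign.
- An *exit* joins a jump to the left side ($\sigma=0$) or the right side ($\sigma=1$).

Fix $c_0,c_1\in\mathbb R$ and $B\ge0$. An arc joining jumps with tangents $T,\tilde T$ has *cost* $|T(0)-\tilde T(0)|$. An exit has cost $(|T(\sigma)-c_\sigma|-B)_+$. If $f$ has $n_f$ jumps, set
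$$E=\delta\sum_{\text{arcs}}\mathrm{cost}+\int_0^1(F'-f)^2+\int_0^1(G'-g)^2+B^2+\delta^2(1+n_f).$$

**Lemma 7.** *For any diagram, $\min_\mu\int_I(F'-G'-\mu)^2\le CE$.*

*Proof.* **Step 1: caps.** By disjointness, all jumps between the ends of a cap are paired by caps nested inside it. By induction on the nesting, the two ends of every cap have opposite signs.

Consider an outermost cap of $f$. Let $W$ be the closed interval between its jumps, and let $s$ be the common value of $f$ just outside $W$. For a level $p>s$, the integral $\int_{W\cap\{f>p\}}(F'-p)$ equals the sum of $T(0)$ over the downward jumps of level $p$ in $W$, minus the sum over the upward ones. It is thus at most the total cost of the caps of level $p$ in $W$. For $p<s$, the same bound holds for $\int_{W\cap\{f<p\}}(p-F')$.

Pointwise, we have
$$2\delta\,\mathrm{sign}(f-s)\sum_{p\text{ between }s\text{ and }f}(F'-p)=(F'-s)^2-(F'-f)^2.\tag{4}$$
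Therefore
$$\int_W(F'-s)^2\le\int_W(F'-f)^2+2\delta\sum_{\text{caps in }W}\mathrm{cost}.$$
Replace $f$ by $s$ on each such $W$, delete the caps, and do the same for $g$. This at most doubles $E$. From now on there are no caps.

**Step 2: exits.** By disjointness, the jumps of each profile now occur in the order left exits, through arcs, right exits.

Consider consecutive left exits of $f$ at $\frac14\le a_j<\dots<a_k$, and let $s_i$ be the value just after $a_i$. Use (3) with $b_i=0$ and the constant $c_0$ in place of $G$. Then $|e_i|\le|T_i(0)-c_0|+\delta$ and $\sum|r_i|\le\sqrt E$. Lemma 6, with $h=1$ and $B+\delta$ in place of $B$, gives $|s_k-s_{j-1}|^2\le CE$. By reflection, the same bound holds for right exits in $[0,\frac34]$. Both bounds also hold for $g$.

Let $\hat f$ agree with $f$ after the last left exit and before the first right exit, and extend it to $[0,1]$ without further jumps. Define $\hat g$ likewise. We have shown that
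$$|f-\hat f|^2+|g-\hat g|^2\le CE\quad\text{on }I.$$
If there are no through arcs, then $\hat f$ and $\hat g$ are constant, and the lemma follows.

**Step 3: through arcs.** Otherwise, $\hat f$ and $\hat g$ take the same sequence of values $s_0,\dots,s_n$, with jumps at $a_1<\dots<a_n$ and $b_1<\dots<b_n$ respectively. Use the notation (3). If $\gamma_i$ is the cost of the $i$th through arc, then $|e_i|\le\gamma_i+\delta|h_i|/2$. Put $\omega_1=0$, and for $i>1$ put
$$\omega_i=\int_{a_{i-1}}^{a_i}(F'-f)^2+\int_{b_{i-1}}^{b_i}(G'-g)^2.$$

Let $f_t$ be the step function with values $s_0,\dots,s_n$ and jumps at $x_i(t)=b_i+th_i$. Thus $f_0=\hat g$ and $f_1=\hat f$. Fix $0<t\le\frac12$, and let $\mathcal I(x)$ be the set of $i$ for which $x$ lies strictly between $x_i(t/2)$ and $x_i(t)$.

Both sequences of jump positions increase with $i$. So for almost every $x$, one of two cases occurs. Either $\mathcal I(x)$ is empty and $f_t(x)=f_{t/2}(x)$, or $\mathcal I(x)=\{j,\dots,k\}$, the corresponding $h_i$ have one sign, and
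$$|f_t(x)-f_{t/2}(x)|=|s_k-s_{j-1}|.$$

Suppose the sign is positive; the negative case follows by reflection. Then $x_k(t/2)<x<x_j(t)$, so $x_k(t/2)-x_j(t/2)\le th_j/2$. Dividing by $t/2$ gives
$$(a_k-a_j)+3(b_k-b_j)\le h_j.$$
Hence $h_i\in[\frac23h_j,2h_j]$ on $\mathcal I(x)$, and the variation of $h_i$ there is at most $h_j$. By Cauchy–Schwarz,
$$\Big(\sum_{j<i\le k}|r_i|\Big)^2\le h_j\sum_{j<i\le k}\omega_i.$$
Apply Lemma 6 with $h=h_j$ and $\delta h_j$ in place of $B$. Since $|h_i|\le1$, we get
$$|f_t(x)-f_{t/2}(x)|^2\le C\sum_{i\in\mathcal I(x)}\frac{\delta\gamma_i+\omega_i+\delta^2}{|h_i|}.$$

Each $i$ belongs to $\mathcal I(x)$ for a set of $x$ of measure $t|h_i|/2$. Integration gives $\int_0^1|f_t-f_{t/2}|^2\le CtE$. Summing the $L^2$ norms over $t=\frac12,\frac14,\dots$ yields $\int_0^1|f_{1/2}-f_0|^2\le CE$. Exchanging the two profiles gives the same bound for $f_{1/2}-f_1$. Thus $\int_0^1|\hat f-\hat g|^2\le CE$, and Step 2 completes the proof. ∎

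### A.3. Construction of the pleated function

Write $\mathcal K=\int_{[0,1]\times AQ}\kappa(u)$.

**Step 1: choosing strips.** For a suitable $A=A(N)$, there are $N$ balls of radius $\rho$ in $AQ$ such that any points $z_1,\dots,z_N$, one from each ball, span a simplex containing $100Q$.

For $z\in Q$, glue the faces
$$[0,1]\times[z_1,z_2],\quad\dots,\quad[0,1]\times[z_{N-1},z_N],\quad[0,1]\times[z_N,z]$$
in order, to form an abstract rectangle $\Sigma_z$. Overlaps of the faces in $\mathbb R^N$ are ignored. Write $\ell_j=[0,1]\times\{z_j\}$ and $\ell_z=[0,1]\times\{z\}$ for its horizontal lines, with $\ell_1$ at the bottom and $\ell_z$ at the top. The part $\Sigma'$ between $\ell_1$ and $\ell_N$ does not depend on $z$.

Choose $z_1,\dots,z_N,z$ independently and uniformly in their sets. A fixed convex combination of two of them has density at most $C\rho^{1-N}$, because one coefficient is at least $\frac12$. Each segment has length at most $C\rho$. We can therefore fix $z_1,\dots,z_N$ so that
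$$\int_Q\int_{\Sigma_z}\kappa(u)\,dz\le C\rho\,\mathcal K.\tag{5}$$

**Step 2: level curves.** By Sard's theorem, for each $z$ almost every $p$ is a regular value of $u_x$ on all faces and edges of $\Sigma_z$, and is not attained at a vertex. Call such a $p$ regular. The set $\{u_x=p\}$ is then a finite disjoint union of loops and of arcs ending on $\partial\Sigma_z$. These curves are transversal to all the edges.

Orient each curve so that $u_x>p$ on its right. It meets a line $\ell_j$ or $\ell_z$ going upward exactly where $u_x$ increases with $x$. Along a curve, upward and downward meetings with a given line alternate.

For a level curve $\Gamma$, let $\tau(\Gamma)=\int_\Gamma|d(\nabla_zu)|$. For a point $w=(x_w,z_w)$, let
$$T_w(\xi)=u(w)+\nabla u(w)\cdot(\xi-w)$$
be the tangent affine function. Along $\Gamma$ we have $du_x=0$. For fixed $\xi=(x_\xi,z_\xi)\in[0,1]\times AQ$, this gives $d_wT_w(\xi)=d(\nabla_zu)\cdot(z_\xi-z_w)$. Hence
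$$\text{the total variation of }w\mapsto T_w(\xi)\text{ along }\Gamma\text{ is at most }C\rho\,\tau(\Gamma).\tag{6}$$

Let $\tau_z(p)$ be the sum of $\tau(\Gamma)$ over the curves of level $p$ in $\Sigma_z$. On a face spanned by the $x$-direction and a unit vector $e$, the Jacobian of $(u_x,u_k)$ is $u_{xx}u_{ke}-u_{xe}u_{kx}$. Its absolute value is at most $\kappa(u)$. The coarea formula thus gives
$$\int\tau_z(p)\,dp\le C\int_{\Sigma_z}\kappa(u).$$
Similarly, $\int\#(\ell_z\cap\{u_x=p\})\,dp\le M:=\max|u_{xx}|$.

Take $0<\delta\le\Lambda$ so small that $\delta^2+\delta M\le\Lambda^2\rho^2$. For levels $p\in p_*+\delta\mathbb Z$, put $\tau_z^*=\delta\sum_p\tau_z(p)$, and let $n_z$ count the points of $\ell_z$ where $u_x$ is a level. Average over $p_*\in[0,\delta)$ and use (5). This gives a $p_*$ for which all levels are regular for almost every $z$, and
$$\int_Q\big(\rho\tau_z^*+\delta^2(1+n_z)\big)\,dz\le C\rho^2\mathcal K+\Lambda^2\rho^2|Q|.\tag{7}$$
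The *rounded slope* is $u_x$ rounded to the nearest value. It is locally constant off the level curves.

**Step 3: the creases.** Let $\Gamma_1,\dots,\Gamma_n$, from left to right, be the level curves of $\Sigma'$ that join $\ell_1$ to $\ell_N$. Let $\Gamma_i$ have level $p_i$ and lower end $w_i$.

For $1\le i<n$, let $R_i$ be the region between $\Gamma_i$ and $\Gamma_{i+1}$. A level curve inside $R_i$ is a loop, or has both ends on $\ell_1$, or has both ends on $\ell_N$. So the jumps of the rounded slope on $\ell_1\cap R_i$ cancel in pairs. The rounded slope therefore has the same value $s_i$ just to the right of $\Gamma_i$ and just to the left of $\Gamma_{i+1}$. Let $s_0$ and $s_n$ be its values just to the left of $\Gamma_1$ and just to the right of $\Gamma_n$. If $n=0$, let $s_0$ be a value nearest to $0$. In all cases $|s_i|\le2\Lambda$.

Let $D_{ij}$ be the part of $\ell_j$ to the left of $\Gamma_i$. Define affine functions $X_i,U_i$ by their values at the vertices of the simplex:
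$$X_i(z_j)=|D_{ij}|,\qquad U_i(z_j)=u(0,z_j)+\int_{D_{ij}}u_x\,dx.$$
The inequalities $0<X_1<\dots<X_n<1$ hold at the vertices, and hence on $100Q$. So (1) defines a pleated function $v$.

**Step 4: two profiles.** Fix $z=\sum_j\theta_jz_j\in Q$ for which all levels are regular, where $\theta_j\ge0$ are its barycentric coordinates. Let $F=u(\cdot,z)$, and let $f$ be its rounded slope. Then $|F'-f|\le\delta$.

Let $g=v_x(\cdot,z)$. Let $G$ be continuous and piecewise affine, with nodes $G(X_i(z))=U_i(z)$ and with slopes $s_0,s_n$ on the two outer intervals. If $n=0$, take $G(x)=s_0x$.

Between $X_i(z)$ and $X_{i+1}(z)$, the slope $G'$ is a weighted mean of $u_x$ over the sets $R_i\cap\ell_j$. Jensen's inequality gives
$$\int_0^1(G'-g)^2\le\sum_j\theta_j\sum_{i=1}^{n-1}\int_{R_i\cap\ell_j}(u_x-s_i)^2.$$

For a level $p>s_i$, the integral $\int_{R_i\cap\ell_j}(u_x-p)_+$ is a signed sum of the numbers $u(w)-px_w=T_w(0,z_j)$. The sum runs over the points $w$ where curves of level $p$ inside $R_i$ meet $\ell_j$. Each such curve contributes an even number of terms, whose signs alternate along it. By (6), the integral is at most $C\rho$ times the sum of $\tau$ over these curves. The same holds for $(p-u_x)_+$ when $p<s_i$. Summing over the levels with (4), and then over $i$, gives
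$$\int_0^1(G'-g)^2\le\delta^2+C\rho\tau_z^*.\tag{8}$$

Next we identify the tangents. At a jump $w$ of $f$, the tangent is exactly $T_w(\cdot,z)$. The tangent $T_i$ at the $i$th jump of $g$ has slope $p_i$, and
$$T_i(0)=U_i(z)-p_iX_i(z)=\sum_j\theta_j\Big[u(0,z_j)+\int_{D_{ij}}(u_x-p_i)\Big].$$
The bracket is a signed sum of $T_w(0,z_j)$ over the odd number of points $w\in\Gamma_i\cap\ell_j$. Along $\Gamma_i$, the signs are $+,-,\dots,+$. By (6), the bracket differs from $T_{w_i}(0,z_j)$ by at most $C\rho\tau(\Gamma_i)$. Since $T_{w_i}$ is affine, with $x$-slope $p_i$,
$$|T_i(x)-T_{w_i}(x,z)|\le C\rho\,\tau(\Gamma_i)\quad\text{for all }x.\tag{9}$$

**Step 5: the diagram.** Mark the $i$th jump of $g$ at $w_i$. Keep the level curves of $\Sigma_z$ that have an end on $\ell_z$ or at some $w_i$. Suppose the other end of such a curve lies on $\ell_1$. Then the part after its last visit to $\ell_N$ is one of the $\Gamma_k$, so that end is $w_k$. The kept curves therefore form a diagram. The orientation shows that its through arcs join jumps of the same sign.

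Take $c_\sigma=u(\sigma,z)$ and $B=2\Lambda\,\mathrm{diam}(AQ)$. If a curve exits at $w=(\sigma,z')$, then $|T_w(\sigma,z)-c_\sigma|\le B$. By (6) and (9), every arc $\Gamma$ of the diagram thus has cost at most $C\rho\tau(\Gamma)$.

Lemma 7 and (8) now give
$$\min_\mu\int_I(u_x-v_x-\mu)^2\,dx\le C\big(\rho\tau_z^*+\Lambda^2\rho^2+\delta^2(1+n_z)\big).$$
Integrating over $Q$ and using (7) proves Theorem 1. ∎

## B. Proof of Theorem 2

For the upper bound it suffices to treat $\mathcal U=\mathcal U(\Lambda,K)$. Let $\varepsilon=2^{-q}$ with $q$ large and even. Put $h_0=\sqrt\varepsilon$ and $J=[0.3,0.7]$.

Say that a set of functions has *complexity* $D$ if it lies in a union of at most $e^{qD}$ linear spaces, each of dimension at most $D$. Complexities add under sums of sets, and do not increase under linear maps.

Let $\varphi$ be the density of a sum of $q+2$ independent uniform variables on $[-\frac1{q+2},\frac1{q+2}]$. This standard cutoff is even, $C^q$, and supported in $[-1,1]$. Placing each derivative on a different factor of the convolution gives
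$$\|\varphi^{(k)}\|_{L^1}\le(q+2)^k,\qquad\|\varphi^{(k)}\|_\infty\le(q+2)^{k+1}\qquad(k\le q).$$

Let $P_h^j$ denote convolution with $h^{-1}\varphi(\cdot/h)$ in the $j$th variable. Define $\chi(\xi)=\int_{-\infty}^\xi(2\varphi(2t)-\varphi(t))\,dt$. This function is odd and supported in $[-1,1]$, with $|\chi|\le1$ and $|\chi^{(q)}|\le2(2q+4)^q$. Integration by parts gives
$$(P^1_{h/2}-P^1_h)u\,(x,z)=\int\chi\Big(\frac{x-x'}h\Big)u_x(x',z)\,dx'.\tag{10}$$

**Lemma 8.** *For each $j$ and each dyadic $h\in(\varepsilon,h_0]$, there is a set of complexity $C\varepsilon^{-N/2}q^N$ that approximates $(P^j_{h/2}-P^j_h)u$ within $C\varepsilon$ in $L^2(J^N)$, for every $u\in\mathcal U$.*

*Proof.* By symmetry, take $j=1$.

**Step 1: reduction to pleats.** Divide $J^{N-1}$ into congruent cubes $Q$ of side $\rho$, where $c\varepsilon/h\le\rho\le\varepsilon/h$ and all $AQ\subset[0,1]^{N-1}$. The cubes $AQ$ have bounded overlap. Let $v_Q$ be given by Theorem 1. Since $\int\chi=0$, formula (10) and Young's inequality give
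$$\sum_Q\int_{J\times Q}\big|(P^1_{h/2}-P^1_h)(u-v_Q)\big|^2\le Ch^2\rho^2\le C\varepsilon^2.$$
It remains to approximate $w=(P^1_{h/2}-P^1_h)v_Q$ on $J\times Q$.

**Step 2: polynomials on slabs.** Put $X_0=0$ and $X_{n+1}=1$. Interpolate linearly between consecutive creases to obtain affine functions $X(t,\cdot)$, $0\le t\le1$, parametrized so that $X(t,\cdot)=t$ at the center of $Q$.

For $t>t'$, the affine function $X(t,\cdot)-X(t',\cdot)$ is positive on $100Q$ and equals $t-t'$ at the center. Hence
$$|X(t,z)-X(t',z)-(t-t')|\le|t-t'|/100\qquad(z\in Q).\tag{11}$$
The slope $s(t)=\partial_xv_Q(X(t,z),z)$ does not depend on $z$. So (10) becomes
$$w(x,z)=\int_0^1\chi\Big(\frac{x-X(t,z)}h\Big)\,s(t)\,\partial_tX(t,z)\,dt.$$
Here $|s|\le2\Lambda$, and $\partial_tX(t,\cdot)$ is affine with values in $[0,2]$ on $Q$.

Fix $t_0$, and consider the slab $|x-X(t_0,z)|\le h/50$, $z\in Q$. By (11), only $|t-t_0|\le2h$ contributes to the integral. For these $t$, the argument of $\chi$ is $(t_0-t)/h+\zeta$, where $\zeta$ is affine in $(x,z)$ and $|\zeta|\le1/25$. Replace $\chi$ by its Taylor polynomial of degree $q-1$ in $\zeta$. The error is at most
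$$\frac{2(2q+4)^q}{25^q\,q!}\le2e^2(2e/25)^q\le C\varepsilon.$$
So on the slab, $w$ is uniformly within $C\varepsilon$ of a polynomial of degree at most $q$.

**Step 3: counting.** Let $t_l=lh/200$ for $0\le l\le200/h$. Choose affine functions $Y_l$ within $h/1000$ of $X(t_l,\cdot)$ on $Q$, from a fixed family of size $(C/h)^N$. By (11), the cells $\{Y_l(z)\le x<Y_{l+1}(z)\}$ are disjoint and cover $J\times Q$, and each lies in a slab as above.

There are at most $e^{Cq/h}$ such partitions. For each, the piecewise polynomials of degree at most $q$ form a space of dimension at most $Cq^N/h$. Summing over the cubes gives complexity
$$C\rho^{1-N}q^N/h\le Ch^{N-2}\varepsilon^{1-N}q^N\le C\varepsilon^{-N/2}q^N.\qquad∎$$

**Upper bound.** Write $P^j=P^j_{h_0}$. On $\mathcal X_0$ we have the telescoping identity
$$u=P^1\cdots P^Nu+\sum_{j=1}^NP^1\cdots P^{j-1}\Big[(u-P^j_\varepsilon u)+\sum_{\substack{\varepsilon<h\le h_0\\ h\text{ dyadic}}}(P^j_{h/2}-P^j_h)u\Big].$$
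The operators $P^1\cdots P^{j-1}$ are contractions from $L^2(J^N)$ to $L^2(\mathcal X_0)$, and $|u-P^j_\varepsilon u|\le\Lambda\varepsilon$.

The derivatives of order $q$ of $P^1\cdots P^Nu$ are bounded by $((q+2)/h_0)^q$. On each cube of side $h_0/(10N)$, this function is therefore within $e^2(e/10)^q\le C\varepsilon$ of a polynomial of degree less than $q$. These piecewise polynomials have complexity $C\varepsilon^{-N/2}q^N$.

There are fewer than $q$ dyadic scales. By Lemma 8, $\mathcal U$ lies within $Cq\varepsilon$ of a set of complexity $D=C\varepsilon^{-N/2}q^{N+1}$. A bounded ball in a space of dimension $D$ has an $\varepsilon$-net of size $(C/\varepsilon)^D$. Hence
$$H(Cq\varepsilon,\mathcal U)\le C\varepsilon^{-N/2}q^{N+2}.$$
Rewriting this in terms of the accuracy $Cq\varepsilon$ gives the stated bound.

**Lower bound.** Fix a nonzero smooth $b\ge0$ supported in $(0,1)^N$. Take $M\ge ch^{-N}$ disjoint cubes of side $h$ in $\mathcal X_0$, with corners $\boldsymbol a_i$, and put
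$$u_\sigma=\tfrac12+c_*h^2\sum_{i=1}^M\sigma_i\,b\big((\boldsymbol x-\boldsymbol a_i)/h\big),\qquad\sigma\in\{\pm1\}^M.\tag{12}$$
The first and second derivatives are $O(c_*)$. For small $c_*$, we thus have $u_\sigma\in\mathcal U(\Lambda,K)$ and $(u_\sigma,1-u_\sigma)\in\mathcal F_2(\Lambda,K)$.

By the Varshamov–Gilbert bound, there are $2^{M/8}$ sign vectors with pairwise Hamming distance at least $M/8$ (Tsybakov, 2009, Lemma 2.9). The corresponding functions are $ch^2$ apart. Take $h$ of order $\sqrt\varepsilon$. ∎

## C. Proof of Theorem 3

The upper bound is the classical one for bounded Lipschitz maps (Kolmogorov & Tikhomirov, 1959). For the lower bound, we insert independent bumps into a flat graph.

**Step 1: a flat background.** Fix a small $\alpha>0$. Choose a smooth function $\gamma$ of period $6\alpha$, with $\gamma(x)=\sqrt{1-x^2}$ for $|x|\le2\alpha$ and $|\gamma'|\le C\alpha$. Set
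$$\boldsymbol g_0(\boldsymbol x)=(\gamma(x^1),\dots,\gamma(x^N),0)\in\mathbb R^{N+1}.$$
Its graph is a Riemannian product of curves, so it is flat.

**Step 2: a flat bump.** Let $\beta\ge0$ be a small multiple of a fixed nonzero smooth function supported in $(\alpha/3,2\alpha/3)$. Define $R(r)$ and $b(r)$ by
$$\frac{rR'}R=\beta^2,\qquad b'=-\beta\sqrt{2-\beta^2-NR^2\beta^2/r^2},$$
with $R=1$ and $b=0$ for $r\ge\alpha$. Both functions are smooth and constant near $r=0$, and $b(0)>0$.

For $t\in\mathbb R^N$ and $r=|t|$, put
$$\Phi_\pm(t)=\Big(\big(R\sin(t_j/R)\big)_{j\le N},\ \big(R\cos(t_j/R)\big)_{j\le N},\ \pm b\Big)\in\mathbb R^{2N+1}.$$
The induced metric is
$$N\,dR^2+\Big|dt-t\,\frac{dR}R\Big|^2+db^2=|dt|^2+\Big(\frac{NR^2\beta^4}{r^2}+\beta^4-2\beta^2+(b')^2\Big)dr^2=|dt|^2.$$

The first $N$ coordinates of $\Phi_\pm$ are $C^1$-close to $(\sin t_j)_j$, and equal it for $|t|\ge\alpha$. They therefore map the cube $|t_j|\le\arcsin2\alpha$ diffeomorphically onto $[-2\alpha,2\alpha]^N$. So $\Phi_\pm$ parametrizes the flat graph of a smooth map $\boldsymbol g_\pm$. This map is $C^1$-close to $\boldsymbol g_0$, and equals it near the boundary of the cube.

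**Step 3: independent signs.** Insert a translate of $\boldsymbol g_+$ or $\boldsymbol g_-$ in each period cell, according to signs $\sigma$. For small $\alpha$ and $\beta$, the resulting maps $\boldsymbol g_\sigma$ are smooth, uniformly bounded and $\Lambda$-Lipschitz, with flat graphs.

Since $L-1\ge N+1$, there is a linear isometry $\iota$ from $\mathbb R^{N+1}$ into the tangent space of the simplex. Put
$$\boldsymbol f_\sigma(\boldsymbol x)=\big(\tfrac1L,\dots,\tfrac1L\big)+h\,\iota\,\boldsymbol g_\sigma(\boldsymbol x/h).\tag{13}$$
Similarities preserve flatness. For small $h$, we thus have $\boldsymbol f_\sigma\in\mathcal F_L(\Lambda,0)$, with all components at least $1/(2L)$.

At least $ch^{-N}$ cells lie in $\mathcal X_0$. Changing the sign in one of them contributes a fixed multiple of $h^{N+2}$ to the squared distance. The Varshamov–Gilbert bound gives $\exp(ch^{-N})$ maps that are $ch$ apart. ∎

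## D. Proofs of Theorems 4 and 5

### D.1. Upper bounds in Theorem 4

For bounded responses and a finite family $\mathcal N$ of uniformly bounded functions, least squares over $\mathcal N$ satisfies
$$\mathbb E\|\hat{\boldsymbol f}-\boldsymbol\eta\|^2\le C\Big(\min_{\boldsymbol f\in\mathcal N}\|\boldsymbol f-\boldsymbol\eta\|^2+\frac{1+\log|\mathcal N|}m\Big).$$
See Györfi et al. (2002, Theorem 7.1) for scalar responses. The proof for vectors is the same. The excess loss is bounded, with mean $\|\boldsymbol f-\boldsymbol\eta\|^2$ and variance at most a constant times its mean, so Bernstein's inequality and a union bound apply.

For (a), use Theorem 2 with
$$\varepsilon^2=\big(m^{-1}\log^{3N/2+2}m\big)^{4/(N+4)}\le m^{-4/(N+4)}\log^6m.$$
The excess risk of the plug-in classifier is at most $2\|\hat{\boldsymbol f}-\boldsymbol\eta\|$, which gives the classification bound. For (b), use Theorem 3 with $\varepsilon=m^{-1/(N+2)}$.

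### D.2. Lower bounds in Theorem 4

Use the family (12) with $a=h^2$, or the family (13) with $a=h$. Changing one sign changes $\boldsymbol\eta$ on one cell, by a fixed multiple of $a^2h^N$ in squared norm. All class probabilities are bounded below, so the Kullback–Leibler divergence between the two sample laws is at most $Cma^2h^N$.

Choose $h$ so that this bound is a small constant. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), under the uniform prior every estimate of the signs has expected Hamming error at least $ch^{-N}$. Estimate each sign by the alternative nearer to $\hat{\boldsymbol f}$ on its cell. Each error costs at least $ca^2h^N$, so $\mathcal R_m\ge ca^2$. This gives the two stated rates.

For classification in (a), choose on each cell the sign under which the classifier has smaller excess risk. The two excess risks on a cell sum to at least $ch^{N+2}$. The same argument gives the lower bound $ch^2$, which is of order $m^{-2/(N+4)}$. ∎

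### D.3. Proof of Theorem 5

The functions $e_k(\boldsymbol x)=\sqrt2\cos(6\pi k\cdot\boldsymbol x)$, for $k\in\{1,\dots,d\}^N$, are orthonormal. Put $D=d^N$ and $\theta=c/d$. For small $c$, each ridge function $\eta^1=\frac12\pm\theta e_k$ takes values in $[\frac14,\frac34]$ and defines an element of $\mathcal F_2(\Lambda,0)$.

Choose $k$ and the sign uniformly at random. The coefficient vector $\beta\in\mathbb R^D$ of $\eta^1-\frac12$ has mean zero and covariance $(\theta^2/D)\,\mathrm{Id}$.

Condition on the inputs, and let $\Psi_{ik}=e_k(\boldsymbol x_i)$. The vector $(\mathbf 1_{y_i=1}-\frac12)_i$ equals $\Psi\beta+\xi$, where $\xi$ is centered and uncorrelated with $\beta$. The covariance $S$ of $\xi$ is diagonal, with entries at least $3/16$.

The coefficients of a linear smoother are affine functions of this vector. By Bessel's inequality, its average risk is at least the error of the best affine predictor of $\beta$. That error is
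$$\mathrm{tr}\Big[\big(D\theta^{-2}\,\mathrm{Id}+\Psi^TS^{-1}\Psi\big)^{-1}\Big]\ \ge\ \frac{D^2}{D^2\theta^{-2}+11mD}=\frac1{\theta^{-2}+11m/D}.$$
Here we used $\Psi_{ik}^2\le2$, and $\mathrm{tr}(M^{-1})\ge D^2/\mathrm{tr}\,M$ for positive definite $D\times D$ matrices $M$. Taking $d=\lceil m^{1/(N+2)}\rceil$ completes the proof. ∎
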